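# Two Penalties, Any Dynamics: RpGAN + $R_1$ + $R_2$ Can Fail to Learn a Translation

Claude

*Autonomous unpublished manuscript*

## Abstract

The success of R3GAN suggests that penalizing the discriminator's gradient on both real and fake data might make GAN training converge globally. We show that its local convergence theorem has no general global counterpart, even when the generator only learns a translation. First, in dimension $d\ge2$, take any continuous vector field on a compact convex set of translations that excludes the correct one. We construct a finite Gaussian mixture on which the population update, with an unrestricted optimal discriminator, follows that field up to a positive speed factor and an arbitrarily small error. One mixture serves all penalty strengths above any prescribed positive level, provided each penalty keeps a prescribed share of the weight. Second, for all sufficiently large strengths, there is a mixture on which this still happens, while $R_1$ alone and $R_2$ alone each converge exponentially from a prescribed ball. Third, simultaneous gradient descent with a suitable linear-in-parameters discriminator can circle forever, although the assumptions of the local theorem hold.

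## 1 Introduction

Huang et al. [1] train GANs with the relativistic pairing loss (RpGAN; [2]) and two zero-centered gradient penalties [3, 4]: $R_1$ on real data and $R_2$ on fake data. They prove that either penalty gives local convergence. They use both because, in their experiment, $R_1$ alone diverges and the pair is stable. They leave the behavior far from equilibrium unanalyzed. Related stability theorems [3, 5, 6, 7] are also local, and the RpGAN landscape theorem [8] concerns a loss without penalties.

GAN training can fail for familiar reasons. The generator may be unable to represent the data, or the discriminator may be weak or lag behind. The cycles in [3, 9, 10], and in Mourrat's recent counterexample under Polyak–Łojasiewicz conditions [11], involve an opponent that is not kept at its best response. An optimal discriminator can restore convergence [12].

We remove all of these causes. Our generator is perfect except for its output bias, and our discriminator is the exact optimum over all functions. Still, with $R_1+R_2$, **the data distribution alone can dictate the training dynamics** on any compact convex set that misses the solution, when $d\ge2$. For large penalty strengths, this can happen on data that either penalty alone learns.

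The closest earlier work concerns Sobolev GANs. Mroueh et al. [13] derive an elliptic equation for the critic, and this is the equation that we meet at infinite penalty strength. Sobolev descent [14] proves convergence of free particles under a penalty on fake data, and leaves general parametric generators open. Xu et al. [15] argue, for one pair of disjoint squares, that a Sobolev critic can point the wrong way. Arbitrary dynamics are known for replicator learning in matrix games whose payoffs are designed for the purpose [16]. In our first two theorems the loss and the form of the generator are fixed, and only the distribution is designed. To our knowledge, neither that universality nor the separation between the pair of penalties and each single penalty was known.

## 2 What the Two Penalties Do Together

### 2.1 Learning a Translation

Let $p$ be a data density on $\mathbb R^d$ and let $G_\theta(z)=z+\theta$ with $z\sim p$. The fake density is $q=p_\theta=p(\cdot-\theta)$, and the unique solution is $\theta=0$. A *Gaussian mixture* means a finite mixture of nondegenerate isotropic Gaussians.

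Take independent $x\sim p$ and $y\sim q$, and write $[D]=D(y)-D(x)$. With $f(t)=-\log(1+e^{-t})$, the generator minimizes $\mathcal L=\mathbb E f([D])$. The discriminator maximizes

$$
\mathcal L-\frac{\gamma(1-s)}2\,\mathbb E_p|\nabla D|^2-\frac{\gamma s}2\,\mathbb E_q|\nabla D|^2. \tag{1}
$$

Here $\gamma>0$ is the total strength and $s\in[0,1]$ is the balance. Thus $s=0$ is $R_1$ alone, $s=1$ is $R_2$ alone, and $s=\frac12$ is the loss of [1].

For a Gaussian mixture, Eq. 1 has a maximizer $D_\theta$ among functions with finite penalty, unique up to a constant (Appendix A). The generator then follows

$$
\dot\theta=v(\theta):=-\mathbb E\big[f'([D_\theta])\,\nabla D_\theta(y)\big]. \tag{2}
$$

The field $v$ is continuous, and our statements about this flow hold for every solution.

### 2.2 Training Dynamics

The penalty $R_1$ does not depend on $\theta$. With $R_1$ alone the game is therefore zero-sum, and the envelope principle makes the best-response update a gradient. The penalty $R_2$ does depend on $\theta$, but the generator does not differentiate it. Our first result shows how much structure this destroys.

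**Theorem I.** *Let $d\ge2$, let $K\subset\mathbb R^d\setminus\{0\}$ be compact and convex, and let $V:K\to\mathbb R^d$ be continuous. Let $0<\varepsilon<\frac12$ and $\gamma_0>0$. There is a Gaussian mixture such that, for all $\gamma\ge\gamma_0$, $s\in[\varepsilon,1-\varepsilon]$ and $\theta\in K$,*

$$
|\lambda\,v(\theta)-V(\theta)|\le\varepsilon . \tag{3}
$$

*Here $\lambda=\lambda(\theta,s,\gamma)$ is a scalar, and $\lambda/\gamma$ lies between two positive constants.*

Appendix B gives the proof. Suitable choices of $V$ push the generator away from the solution, trap it near a chosen wrong point, or make it circle forever. The set $K$ may come arbitrarily close to $0$, so no radius of attraction is valid for all data.

The next result shows that the combination of the penalties is responsible.

**Theorem II.** *Let $d,K,V,\varepsilon$ be as in Theorem I, and let $K\subset\{|\theta|\le R\}$. There are a Gaussian mixture and a number $\gamma_1$ such that, for every $\gamma\ge\gamma_1$:*

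1. *With $R_1$ alone, and with $R_2$ alone, $|\theta(t)|\le e^{-t/(8\gamma)}|\theta(0)|$ whenever $|\theta(0)|\le R$.*
2. *For every $s\in[\varepsilon,1-\varepsilon]$, Eq. 3 holds on $K$, with $\lambda/\gamma$ between two positive constants.*

We prove this in Appendix C. Finally, Appendix D transfers the failure to the algorithm analyzed in [1].

**Theorem III.** *Let $d\ge2$, let $K$ be a closed ball that misses $0$, and let $0<\varepsilon<\frac12$ and $\gamma_0>0$. There are a Gaussian mixture and a discriminator $D_\psi=\psi\cdot\varphi$, with finitely many smooth compactly supported features, for which Assumptions I–III of [1] hold at $(\theta,\psi)=(0,0)$. For all $\gamma\ge\gamma_0$ and $s\in[\varepsilon,1-\varepsilon]$, simultaneous gradient descent with a small enough common learning rate (depending on $\gamma$) has these properties:*

1. *It converges locally to $(0,0)$.*
2. *If $\theta_0\in K$ and $|\psi_0|\le1$, then $\theta_n$ stays forever in a closed ball that misses $0$.*
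3. *For a nonempty open set of these initializations, $\theta_n$ stays in a tube around a circle and winds around it infinitely often.*

**Discussion.** The hypotheses on dimension and shape cannot simply be dropped. For any Gaussian mixture and any ball centered at $0$, Corollary C.3 gives convergence from that ball for large $\gamma$ in three cases: $d=1$; $R_2$ alone; and equal weights with centrally symmetric data. Also, with equal weights and large $\gamma$, the field cannot point away from $0$ at both $\theta$ and $-\theta$ (Lemmas C.1 and C.2). So Theorem I fails for general nonconvex $K$.

## 3 A Roadmap to the Counterexample

This section explains the construction, and the appendices prove it. The optimal discriminator behaves like an electric potential. Fake data injects current, real data absorbs it, and the penalty density $(1-s)p+sq$ is the conductivity. The generator feels only the current carried by fake material. Electrical pictures of GANs [17] and network limits of high-contrast media [18] are established ideas. We use them to program the update.

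**A plate (Config A).** Put almost all the mass on a thin, gently curved plate. For $\theta\in K$, the fake plate floats above the real one. Both plates conduct because both penalties are present.

**Rods (Config B).** Attach light rods to the real plate, long enough to pierce the fake plate. All current leaves the fake plate through the rods. As the rods' mass tends to zero, the generator moves its mean toward the conductance-weighted average of the piercing points. This limit is uniform over $\gamma\ge\gamma_0$, even where $f$ saturates.

**Rheostats (Config C).** The length of rod $i$ between the plates depends on $\theta$. By varying the density along the rod, we make its conductance proportional to $k_ie^{-\xi_i\cdot\theta}$. If we place it at $\Lambda x_i$ with $\Lambda$ large, the update is nearly a positive multiple of $\sum_i k_ie^{-\xi_i\cdot\theta}x_i$. Such sums approximate every continuous field.

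**Smoothing (Config D).** Approximating this density by a Gaussian mixture gives Theorem I.

**A distant narrow Gaussian (Config E).** Add one more component with small mass. Under $R_1$ alone, its restoring force grows without bound as it narrows. Under both penalties, its force stays bounded. This gives Theorem II.

## 4 Discussion and Limitations

These are worst-case results about population gradients. They contradict neither the local theorem nor the experiments of [1]. We do not bound the number of mixture components, and the prescribed motion may be very slow. Theorem II needs large $\gamma$, while Theorems I and III allow any prescribed $\gamma_0>0$. In Theorem III the features have a large scale, which makes the discriminator fast.

A generator with more trainable parameters may escape these examples. Switching to the non-saturating generator loss does not (Appendix E).

## 5 Conclusion

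In two or more dimensions, realizability, an optimal discriminator and arbitrarily strong regularization do not make RpGAN $+R_1+R_2$ globally convergent. Convergence under each penalty separately does not imply convergence under their sum either. A global theory of this loss needs further assumptions on the data or the generator.

# Appendices

## A The Optimal Discriminator

**Summary.** We rescale the problem so that $\gamma=\infty$ becomes an ordinary parameter value. We then show that the update is stable under approximation of the data and of the discriminator.

Put $\mu=(1-s)p+sq$, $\tau=1/\gamma$ and $u=\gamma D$. Write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. Eq. 1 equals $f(0)+\tau J(u)$, where

$$
J(u)=\mathbb E f_\tau([u])-\tfrac12\|\nabla u\|_\mu^2,\qquad f_\tau(t)=\frac{f(\tau t)-f(0)}\tau,\qquad f_0(t)=\frac t2 .
$$

Each $f_\tau$ is concave and 1-Lipschitz. Let $\mathcal N$ be the standard Gaussian density. We use three kinds of data, always with $\theta$ bounded:

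- (a) Gaussian mixtures, with $s\in[0,1]$.
- (b) Densities between two positive multiples of $\mathcal N$, with $s\in[\varepsilon,1-\varepsilon]$.
- (c) The circuits of Appendix B, with $\theta\in K$ and $s\in[\varepsilon,1-\varepsilon]$. Here $p$ and $\mu$ are each carried by a bounded connected Lipschitz domain, on which they are bounded above and below.

Let $\Omega=\{\mu>0\}$. Let $H(\mu)$ be the space of $u\in H^1_{\rm loc}(\Omega)$ with $\|\nabla u\|_\mu<\infty$, modulo constants. The space $C_c^\infty(\mathbb R^d)$ is dense in $H(\mu)$. This is standard in case (c). In cases (a) and (b), truncate the values of $u$, apply a spatial cutoff, and mollify.

In all cases,

$$
\operatorname{Var}_\mu h\le C\|\nabla h\|_\mu^2,\qquad \int_\Omega (p+q)^3/\mu^2\le C. \tag{4}
$$

The Poincaré inequality holds for Gaussians and on bounded connected Lipschitz domains, and it survives multiplying the density by a factor bounded above and below. It also passes to mixtures, uniformly in the weight. Indeed, if $\int\min(p_1,p_2)=m_0>0$, then $m_0(\mathbb E_1h-\mathbb E_2h)^2\le2\operatorname{Var}_1h+2\operatorname{Var}_2h$, so

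$$
\operatorname{Var}_{tp_1+(1-t)p_2}h\le(1+2/m_0)\big(t\operatorname{Var}_1h+(1-t)\operatorname{Var}_2h\big). \tag{5}
$$

The second bound in Eq. 4 follows from $p+q\le\mu/\varepsilon$ in cases (b) and (c). In case (a), $\nabla\log p$ grows at most linearly, and the bound follows from

$$
|\log(q/p)(x)|\le C|\theta|(1+|x|). \tag{6}
$$

By Hölder's inequality and Eq. 4, every $h$ with $\int h\mu=0$ satisfies

$$
\int|h|^{4/3}(p+q)\le C\|\nabla h\|_\mu^{4/3}. \tag{7}
$$

Thus $J$ is continuous, coercive and strictly concave on $H(\mu)$. Its unique maximizer $u$ satisfies

$$
\int\mu\,\nabla u\cdot\nabla h=\mathbb E\big[f'(\tau[u])[h]\big]=\int h\,(\alpha q-\beta p)\qquad\text{for all }h\in H(\mu), \tag{8}
$$

where $\alpha(y)=\mathbb E_xf'(\tau[u])$ and $\beta(x)=\mathbb E_yf'(\tau[u])$ take values in $(0,1)$. Define

$$
M=\int\alpha q=\int\beta p,\qquad F(\theta,s,\tau)=\int\alpha q\,\nabla u .
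$$

Then $v=-\tau F$.

**Lemma A.1.** *Let $p_n$ be everywhere positive, bounded densities with $p_n\to p$ in $L^1$, where $p$ is of type (a), (b) or (c). Let $(\theta_n,s_n,\tau_n)\to(\theta,s,\tau)$. Assume that each $p_n$ is locally bounded below, that Eq. 4 holds uniformly in $n$, and that the $\mu_n$ are eventually uniformly bounded below on each compact subset of $\Omega$. Then $F_n\to F$.*

*This remains true if $J_n$ is maximized only over $\mathcal D_n$, where the $\mathcal D_n\subset C_c^\infty$ are increasing finite-dimensional spaces whose union is $C^1$-dense in $C_c^\infty$.*

*Proof.* It suffices to argue along subsequences. Normalize $\int u_n\mu_n=0$. Testing Eq. 8 with $u_n$ and using Eq. 7 bounds $\|\nabla u_n\|_{\mu_n}$. By Rellich's theorem, we may assume that $u_n\to\tilde u$ a.e. on $\Omega$ and weakly in $H^1_{\rm loc}(\Omega)$. Then $\sqrt{\mu_n}\nabla u_n\rightharpoonup\sqrt\mu\nabla\tilde u$ in $L^2(\Omega)$.

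Eq. 7 gives uniform integrability, so $\mathbb E_nf_{\tau_n}([u_n])\to\mathbb Ef_\tau([\tilde u])$. For $h\in C_c^\infty$, or $h\in\bigcup\mathcal D_n$ in the restricted case,

$$
J(h)=\lim J_n(h)\le\liminf J_n(u_n)=\mathbb Ef_\tau([\tilde u])-\tfrac12\limsup\|\nabla u_n\|^2_{\mu_n}\le J(\tilde u).
$$

Taking the supremum over $h$ shows that $\tilde u=u$ and that the norms converge. Hence $\sqrt{\mu_n}\nabla u_n\to\sqrt\mu\nabla u$ strongly in $L^2(\mathbb R^d)$, the limit being zero outside $\Omega$.

The functions $\alpha_nq_n/\sqrt{\mu_n}$ are bounded in $L^2(\mathbb R^d)$. Along a subsequence they converge to $\alpha q/\sqrt\mu$ a.e. on $\Omega$, hence weakly there. Pairing the two sequences gives $F_n\to F$. ∎

Since the parameters may vary with $n$, the lemma gives uniform convergence on compact parameter sets. For Gaussian mixtures it also gives continuity of $F$.

## B The Circuit: Proof of Theorem I

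**Summary.** We build the plate and rods, compute the update as the rods' mass tends to zero, and smooth the density. Throughout, $(\theta,s,\tau)$ ranges over the compact set $\mathcal K=K\times[\varepsilon,1-\varepsilon]\times[0,1/\gamma_0]$.

### B.1 Construction

Write $x=(x',x_d)$. Since $K$ is convex and misses $0$, we may rotate so that $\theta_d\ge4w>0$ and $|\theta|\le R$ on $K$. Fix a small $\kappa\in(0,1]$, depending only on $w/R$ as specified below.

**Approximating the field.** Consider the functions $e^{-\xi\cdot\theta}$ with $|\xi'|<\kappa\xi_d$. Their span is an algebra that separates points and vanishes nowhere. By Stone–Weierstrass, $V$ is within $\varepsilon/4$ on $K$ of a sum $\sum_{i=1}^IX_ie^{-\xi_i\cdot\theta}$ with $I\ge1$.

Split each coefficient as $(X/2+Te_1)+(X/2-Te_1)$ with $T$ large. This uses $d\ge2$, and lets us assume that $|X_{i,d}|<\kappa|X_i'|$. Write $X_i=k_ix_i$ with $k_i>0$ and $|x_i'|=4^i$, and put $n_i=\xi_i/|\xi_i|$. Thus

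$$
\Big|V(\theta)-\sum_ik_ie^{-\xi_i\cdot\theta}x_i\Big|\le\varepsilon/4\qquad\text{on }K. \tag{9}
$$

**The plate.** Let $\ell_i$ be the affine function whose graph passes through $x_i$ with normal $n_i$. Let $\chi$ be a smooth cutoff that equals 1 on the ball of radius $\frac14$ and is supported in the ball of radius $\frac12$. Set

$$
g(x')=\sum_i\chi\big(4^{-i}(x'-x_i')\big)\,\ell_i(x'),\qquad \phi(x')=g(x')-g(-x').
$$

The $2I$ supports are disjoint. On the $i$-th support, $|\nabla\ell_i|\le\kappa$ and $|\ell_i|\le2\kappa4^i$. So $\phi$ is odd and $C_0\kappa$-Lipschitz, where $C_0\ge1$ depends only on $\chi$. We choose $\kappa$ so that $C_0\kappa R\le w$.

For $\Lambda\ge10R$, define the plate

$$
A=\{x:\ |x'|<4^{I+1}\Lambda,\ \ -w<x_d-\Lambda\phi(x'/\Lambda)<0\}.
$$

Let $a$ be the uniform density on $A$. Its mean is $\bar a=(0,-w/2)$. The fake plate $A'=A+\theta$ lies at vertical distance at least $2w$ above the graph that bounds $A$ from above.

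**The rods.** Put $P_i=\Lambda x_i$, $z_i=(x-P_i)\cdot n_i$ and $w_i=wn_{i,d}$. Near $P_i$, the real plate is the slab $-w_i<z_i<0$. The fake plate is the slab $L_i<z_i<L_i+w_i$, where

$$
L_i=\theta\cdot n_i-w_i\in[w,R].
$$

Rod $i$ is the right cylinder with axis through $P_i$ in direction $n_i$, heights $0\le z_i<2R$, and an open cross-section $B$ of radius $R$. Let

$$
\rho_i(z)=Zk_i^{-1}e^{|\xi_i|(z+w_i)}\qquad(w\le z\le 2R),
$$

and extend $\rho_i$ linearly on $[0,w]$ with $\rho_i(0)=0$. On rod $i$ put $b=1/(|B|\rho_i'(z_i))$, and choose $Z$ so that $\int b=1$. The conductance of the part of rod $i$ between the plates is

$$
c_i=1/\rho_i(L_i)=k_ie^{-\xi_i\cdot\theta}/Z .
$$

The *circuit* is the density $p=(1-\delta)a+\delta b$, with $0<\delta\le\frac12$.

Let $S$ be the union of $A$ and the rods. Both $S$ and $\Omega=S\cup(S+\theta)$ are connected Lipschitz domains. To check this at a junction, extend each rod down through its own plate. The domain is then locally a union of convex sets with a common interior ball, because the real and fake cross-sections overlap.

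### B.2 The Update

**Lemma B.1.** *Fix the geometry. As $\delta\to0$, uniformly on $\mathcal K$, we have $M/\delta\to\infty$ and*

$$
-\frac{sF}{M^2}\longrightarrow Y(\theta):=\frac{\sum_ic_i\,(P_i+L_in_i)}{\sum_ic_i}-(\bar a+\theta).
$$

*Proof.* Constants may depend on the geometry and on $\mathcal K$, but not on $\delta,\theta,s,\tau$. Let $\Pi=A\cup A'$. We have $\mu\ge1/C$ on $\Pi$ and $\mu\ge\delta/C$ on $\Omega$.

Define $U\in H^1(\Omega)$ to be $0$ on $A$, to be $\rho_i(z_i)/\rho_i(L_i)$ on the part $0\le z_i\le L_i$ of real rod $i$, and to be $1$ elsewhere. In particular $U=1$ wherever $q>0$. Between the plates $\mu=(1-s)\delta b$, so integration along the rods gives

$$
\int\mu\,\nabla U\cdot\nabla h=(1-s)\delta\sum_ic_i\,(h_i^+-h_i^-). \tag{10}
$$

Here $h_i^+$ and $h_i^-$ are the averages of $h$ over the cross-sections at heights $L_i$ and $0$. These lie in $\partial A'$ and $\partial A$. Put $\sigma=\|\nabla U\|_\mu^2=(1-s)\delta\sum_ic_i$, which is comparable to $\delta$.

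*Step 1: first bounds.* Normalize $u$ to have median $0$ on $A$, and let $\Delta$ be a median of $u$ on $A'$. Write $\alpha=\mathsf A(u)$ and $\beta=\mathsf B(u)$, where

$$
\mathsf A(t)=\mathbb E_xf'(\tau(t-u(x))),\qquad \mathsf B(t)=\mathbb E_yf'(\tau(u(y)-t)).
$$

Since $f'(t)=1/(1+e^t)$, the function $\mathsf A$ is nonincreasing, $\mathsf B$ is nondecreasing, and $\log\mathsf A$ is $\tau$-Lipschitz. The events $u(y)\le\Delta$ and $u(x)\ge0$ each have probability at least $\frac14$. Hence

$$
\mathsf A(\Delta)\le4M,\qquad\mathsf B(0)\le4M,\qquad M\ge f'(\tau\Delta)/16. \tag{11}
$$

Testing Eq. 8 with $U$ gives

$$
\int\mu\,\nabla u\cdot\nabla U=M+O(\delta). \tag{12}
$$

Testing it with $u$ and using $tf'(t)\le1$ gives $\tau\|\nabla u\|_\mu^2\le1$. Cauchy–Schwarz in Eq. 12 then yields

$$
\tau M\le C\sqrt\delta. \tag{13}
$$

*Step 2: the remainder.* Let $r=u-\Delta U$. It has median $0$ on each plate and satisfies

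$$
\int\mu\,\nabla r\cdot\nabla h=\int h(\alpha q-\beta p)-\Delta\int\mu\,\nabla U\cdot\nabla h. \tag{14}
$$

For $k\ge0$ take $h=\operatorname{sign}(r)(|r|-k)_+$, and let $E_k=\{|r|>k\}$. The positive and negative parts of $h$ each vanish on at least half of each plate. The Poincaré, trace and Sobolev inequalities on $A$, $S$ and their translates therefore give

$$
\|h\|_{L^1(\Pi)}+\|h\|_{L^1(\partial\Pi)}\le C\|\nabla h\|_{L^1(\Pi)},\qquad \|h\|_{L^{d/(d-1)}(\Omega)}\le C\|\nabla h\|_{L^1(\Omega)}. \tag{15}
$$

Where $h>0$ on $A'$ we have $u>\Delta$, so $\alpha\le4M$. Where $h<0$ on $A$ we have $u<0$, so $\beta\le4M$. Consequently

$$
\int h(\alpha q-\beta p)\le CM\int_\Pi|h|+C\delta\int_\Omega|h| .
$$

With $m=M+\delta|\Delta|$, Eqs. 10, 14 and 15 give

$$
\int_\Pi|\nabla h|^2+\delta\int_\Omega|\nabla h|^2\le Cm\int_\Pi|\nabla h|+C\delta\int_\Omega|\nabla h| .
$$

Since $\nabla h$ vanishes off $E_k$, Young's inequality bounds the left side by $C(m^2+\delta)|E_k|$.

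Put $H=1+m/\sqrt\delta$. Then $\|\nabla h\|_{L^1(\Omega)}\le CH|E_k|$, and Eq. 15 gives

$$
(l-k)\,|E_l|^{(d-1)/d}\le CH\,|E_k|\qquad(l>k\ge0).
$$

Stampacchia's lemma [19, Ch. II, Lemma B.1] states the following. If a nonnegative nonincreasing function satisfies $e(l)\le(H'/(l-k))^\nu e(k)^\nu$ for all $l>k\ge0$, with $\nu>1$, then it vanishes at $2^{\nu/(\nu-1)}H'e(0)^{(\nu-1)/\nu}$. Apply it with $\nu=d/(d-1)$. Together with the energy bound at $k=0$, this gives

$$
\|r\|_{H^1(\Pi)}\le C(m+\sqrt\delta),\qquad\|\nabla r\|_{L^2(\Omega)}+\|r\|_{L^\infty(\Omega)}\le C(1+m/\sqrt\delta). \tag{16}
$$

*Step 3: Ohm's law.* By Eqs. 10, 12 and 16, $\sigma\Delta=M+O(\delta)+O(\delta m)$. For small $\delta$ we can absorb the last term, which gives $m\le C(M+\delta)\le C$. Therefore

$$
\sigma\Delta=M+O(\delta). \tag{17}
$$

Suppose that $M/\delta$ stayed bounded along a sequence with $\delta\to0$. Then $\Delta$ would stay bounded, and Eq. 11 would bound $M$ away from zero, a contradiction. Hence $\delta=o(M)$ uniformly, and $m\le CM$. Eqs. 13 and 16 now give

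$$
\|r\|_{H^1(\Pi)}\le C(M+\sqrt\delta),\qquad\delta\|\nabla r\|_{L^2(\Omega)}=o(M),\qquad\tau\|r\|_\infty\le C. \tag{18}
$$

Where $q>0$ we have $u=\Delta+r$. Since $\log\mathsf A$ is $\tau$-Lipschitz, on this set $\alpha\le CM$ and $|\alpha-\mathsf A(\Delta)|\le CM\tau|r|$. Eqs. 13 and 18 give $\tau\|r\|_{L^2(A')}\le C\sqrt\delta$. Integrating against $q$ shows that $|M-\mathsf A(\Delta)|\le CM\sqrt\delta$, and so

$$
\|\alpha-M\|_{L^2(A')}\le CM\sqrt\delta. \tag{19}
$$

*Step 4: the force.* Let $N=(1-\delta)\int a(x-\theta)\nabla r\,dx$. Since $\nabla u=\nabla r$ where $q>0$, Eqs. 18 and 19 give

$$
F=MN+O\big(M\sqrt\delta\,(M+\sqrt\delta)\big)+O\big(M\delta\|\nabla r\|_{L^2(\Omega)}\big)=MN+o(M^2).
$$

Finally, test Eq. 14 with $h(x)=U(x)\,(e\cdot x)$ for a unit vector $e$. The gradient of $h$ is $0$ on $A$, equals $e$ on $A'$, and is bounded on $\Omega$. The three terms are as follows.

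- The left side is $s\,e\cdot N+o(M)$, by Eq. 18.
- The source term is $M\,e\cdot(\bar a+\theta)+o(M)$, by Eq. 19 and $\delta=o(M)$.
- The subtracted term is $M\,e\cdot\sum_ic_i(P_i+L_in_i)/\sum_ic_i+o(M)$, by Eqs. 10 and 17.

Thus $sN=-MY+o(M)$, which proves the lemma. ∎

### B.3 Proof of the Theorem

Let $Q(\theta)=\sum_ik_ie^{-\xi_i\cdot\theta}$, which does not depend on $\Lambda$. Then

$$
\Big|\frac Q\Lambda Y-\sum_ik_ie^{-\xi_i\cdot\theta}x_i\Big|\le\frac{Q\,(2R+w)}\Lambda .
$$

Fix $\Lambda$ so that this is at most $\varepsilon/4$, and set $\lambda_0=sQ/(\Lambda M^2)$. By Lemma B.1 and Eq. 9, we can fix $\delta$ so that $|\lambda_0F+V|\le3\varepsilon/4$ and $\delta\le M\le1$ on $\mathcal K$. In particular $\lambda_0$ lies between positive constants. We keep this function $\lambda_0$ while changing the density twice.

First replace $p$ by $(1-t)p+t\mathcal N$. Eq. 5 makes the Poincaré constants uniform as $t\to0$. If $\theta_n\to\theta$, each compact subset of $S\cup(S+\theta)$ eventually lies in $S\cup(S+\theta_n)$. So Lemma A.1 applies, and $F$ changes arbitrarily little on $\mathcal K$ for small $t$. Fix such a $t>0$.

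Next replace the summand $p$ by

$$
p_n=\sum_\square\Big(\int_\square p\Big)\,\mathcal N(x_\square,n^{-2}I),
$$

where $\square$ runs over grid cubes of side $n^{-2}$ with centers $x_\square$. As $p$ is bounded with compact support, this sum is finite, $p_n\to p$ in $L^1$, and $p_n\le C\mathcal N$ for large $n$. The Gaussian mixtures $(1-t)p_n+t\mathcal N$ thus lie between fixed multiples of $\mathcal N$, and Lemma A.1 applies again.

We obtain a Gaussian mixture with

$$
|\lambda_0F+V|\le\varepsilon\qquad\text{on }\mathcal K,\text{ including at }\tau=0. \tag{20}
$$

Since $v=-F/\gamma$, Theorem I follows with $\lambda=\gamma\lambda_0$. ∎

## C Single Penalties: Proof of Theorem II

**Summary.** For large $\gamma$ the discriminator's equation is nearly linear. In the linear equation, the forces from distant clusters add. In this appendix $p$ is a Gaussian mixture, $|\theta|\le R$ and $s\in[0,1]$.

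Let $\bar p=\int_0^1p_{t\theta}\,dt$, and let $u_*\in H(\mu)$ solve

$$
\int\mu\,\nabla u_*\cdot\nabla h=\int h\,(q-p)=\int\bar p\;\theta\cdot\nabla h\qquad\text{for all }h\in H(\mu). \tag{21}
$$

This is the critic equation of [13]. Put $\Phi_s(\theta)=\int q\nabla u_*$. At $\tau=0$ the maximizer of $J$ is $u_*/2$, so $4F=\Phi_s$.

**Lemma C.1.** *For $0\le\tau\le1$, we have $|4F(\theta,s,\tau)-\Phi_s(\theta)|\le C\sqrt\tau\,|\theta|$. Also $\|\nabla u_*\|_\mu\le C|\theta|$.*

*Proof.* Let $\nu=\mu\otimes\mu$ and $\varrho=(p\otimes q)/\nu$. Eq. 6 gives $\|\varrho-1\|_{L^4(\nu)}\le C|\theta|$ and $\|(q-p)/\mu\|_\mu\le C|\theta|$.

Set $g=f'(\tau[u])-\frac12$. Since $g\,[u]\le0$, Eqs. 8 and 4 give

$$
\|\nabla u\|_\mu^2\le\tfrac12\int u(q-p)\le C|\theta|\,\|\nabla u\|_\mu .
$$

Hence $\|\nabla u\|_\mu$ and $\|[u]\|_{L^2(\nu)}$ are at most $C|\theta|$. The case $\tau=0$ is the second claim.

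From $|g|\le\min(1,\tau|[u]|)$ we get $\|g\|_{L^2(\nu)}\le C\tau|\theta|$ and $\|g\|_{L^4(\nu)}\le C\sqrt\tau$. Writing $g\varrho=g+g(\varrho-1)$ gives $\|g\varrho\|_{L^2(\nu)}\le C\sqrt\tau|\theta|$. Now

$$
\int\mu\,\nabla(u-u_*/2)\cdot\nabla h=\int g\varrho\,[h]\,d\nu,
$$

so $\|\nabla(u-u_*/2)\|_\mu\le C\sqrt\tau|\theta|$. The first claim follows by applying Cauchy–Schwarz to

$$
F-\tfrac14\Phi_s=\int g\varrho\,\nabla u(y)\,d\nu+\tfrac12\int q\,\nabla(u-u_*/2).\qquad∎
$$

**Lemma C.2.**

1. *We have $\Phi_1(\theta)=\theta$ and $\Phi_0(\theta)=\theta+O(|\theta|^2)$.*
2. *We have $\Phi_{1/2}(\theta)-\Phi_{1/2}(-\theta)=2\theta$.*
3. *If $d=1$, then $\theta\,\Phi_s(\theta)\ge\theta^2/C$.*
4. *If $p=\mathcal N(0,\sigma^2I)$, then $s|\Phi_s(\theta)|\le|\theta|$ and $\theta\cdot\Phi_0(\theta)=\sigma^2(e^{|\theta|^2/\sigma^2}-1)$.*

*Proof.* Testing Eq. 21 with the coordinate functions gives

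$$
(1-s)\int p\nabla u_*+s\int q\nabla u_*=\theta. \tag{22}
$$

Claim 1 follows, because $|\int(q-p)\nabla u_*|\le C|\theta|^2$. The identity for $s=1$ is the cancellation behind Sobolev descent [14].

For $s=\frac12$, the solution at $-\theta$ is $-u_*(\cdot+\theta)$. So $\Phi_{1/2}(-\theta)=-\int p\nabla u_*$, and Eq. 22 gives claim 2.

For $d=1$ we have $\mu u_*'=\theta\bar p$. Thus $\Phi_s=\theta\int q\bar p/\mu$, and the integral is bounded below uniformly. This is claim 3.

For an isotropic Gaussian, $\bar p/\mu$ depends only on $\theta\cdot x$. So $\theta\bar p/\mu$ is a gradient, and it equals $\nabla u_*$. Both integrals in Eq. 22 are then nonnegative multiples of $\theta$, which gives the bound in claim 4. For $s=0$, the formula follows by integrating $\int p_\theta p_{t\theta}/p=e^{t|\theta|^2/\sigma^2}$ over $t\in[0,1]$. ∎

**Corollary C.3.** *For every Gaussian mixture and every $R$, the flow converges exponentially from $\{|\theta|\le R\}$ for all large $\gamma$ in each of these cases: $s=1$; $d=1$; and $s=\frac12$ with $p$ centrally symmetric.*

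*Proof.* In the last case $\Phi_{1/2}$ is odd, so it equals $\theta$. In every case Lemmas C.1 and C.2 give $\theta\cdot F\ge|\theta|^2/C$ for small $\tau$. ∎

**Lemma C.4.** *Let $p^1,p^2$ be Gaussian mixtures with fields $\Phi^1_s,\Phi^2_s$, and let $0<\eta<1$. Let $\Phi^T_s$ be the field of $(1-\eta)p^1+\eta\,p^2(\cdot-T)$. As $|T|\to\infty$,*

$$
\sup_{0<|\theta|\le R,\ s\in[0,1]}\frac{|\Phi^T_s-(1-\eta)\Phi^1_s-\eta\Phi^2_s|}{|\theta|}\to0 .
$$

*Proof.* Let $\mathsf P_\mu$ be the orthogonal projection of $L^2(\mathbb R^d;\mathbb R^d)$ onto $\{\sqrt\mu\nabla h:h\in H(\mu)\}$. For $\theta=|\theta|e$ and a unit vector $e'$, Eq. 21 gives

$$
\frac{e'\cdot\Phi_s(\theta)}{|\theta|}=\Big\langle\mathsf P_\mu\frac{\bar p\,e}{\sqrt\mu},\ \frac{q\,e'}{\sqrt\mu}\Big\rangle. \tag{23}
$$

The right side also makes sense at $\theta=0$.

Suppose that $\mu_n\to\mu_\infty$ locally uniformly, where $\mu_\infty$ is a positive multiple of a Gaussian mixture. We claim that $\mathsf P_{\mu_n}\to\mathsf P_{\mu_\infty}$ strongly. Any weak limit $W$ of $\mathsf P_{\mu_n}X$ has the form $\sqrt{\mu_\infty}\nabla h$, by local weak compactness of gradients. Also $X-W$ is orthogonal to $\sqrt{\mu_\infty}\nabla C_c^\infty$. So $W=\mathsf P_{\mu_\infty}X$. The norms converge because $\|\mathsf P_{\mu_n}X\|^2=\langle\mathsf P_{\mu_n}X,X\rangle$. This proves the claim.

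Eq. 6 dominates both functions in Eq. 23 by a fixed $L^2$ function. With the claim, this shows that for a fixed mixture the right side of Eq. 23 is continuous in $(\theta,e,s)$.

Now take $|T_n|\to\infty$ and convergent parameters $(\theta_n,e_n,s_n)$. Split each numerator in Eq. 23 into its two clusters. In the frame of cluster 1, $\mu_n\to(1-\eta)\mu^1$ locally uniformly. Since $\mu_n\ge(1-\eta)\mu_n^1$, dominated convergence shows that the cluster 1 parts converge strongly to $\sqrt{1-\eta}$ times their one-cluster counterparts. The same holds for cluster 2 in its own frame, with $\sqrt\eta$.

Each cluster's parts therefore converge weakly to zero in the other's frame. The two cross terms vanish, and the diagonal terms converge to $1-\eta$ and $\eta$ times the one-cluster expressions. Compactness of the parameter set completes the proof. ∎

**Proof of Theorem II.** Let $p^1$ satisfy Eq. 20 with $\varepsilon/2$ in place of $\varepsilon$, and evaluate $\lambda_0$ at $\tau=0$. Let $p^2=\mathcal N(0,\sigma^2I)$ and $\Psi_s=(1-\eta)\Phi^1_s+\eta\Phi^2_s$.

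For $s\ge\varepsilon$, Lemma C.2 gives $|\Phi_s^2|\le R/\varepsilon$ for every $\sigma$. So we can fix $\eta>0$ such that, whatever $\sigma$ is,

$$
|\lambda_0\Psi_s/4+V|\le3\varepsilon/4\qquad\text{on }K\times[\varepsilon,1-\varepsilon].
$$

The same lemma gives $\Psi_1=\theta$ and, with $C$ independent of $\sigma$,

$$
\theta\cdot\Psi_0\ge|\theta|^2\Big(1-C|\theta|+\frac{\eta|\theta|^2}{2\sigma^2}\Big).
$$

Fix $\sigma$ with $\eta/(2\sigma^2)\ge C^2$. The right side is then at least $\frac34|\theta|^2$.

Now fix $|T|$ large using Lemma C.4, and then $\gamma_1$ large using Lemma C.1. For $\gamma\ge\gamma_1$, the resulting mixture satisfies $|\lambda_0F+V|\le\varepsilon$ on $K\times[\varepsilon,1-\varepsilon]$. It also satisfies $\theta\cdot4F\ge\frac12|\theta|^2$ for $s\in\{0,1\}$ and $|\theta|\le R$. The first bound is claim 2. The second gives $\frac d{dt}|\theta|^2\le-|\theta|^2/(4\gamma)$, which is claim 1. ∎

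## D Simultaneous Gradient Descent: Proof of Theorem III

**Summary.** We prescribe a field with an attracting cycle and approximate the discriminator by finitely many features. A large feature scale makes the discriminator track its optimum.

**The target field.** Use a similarity to write $\theta=(\zeta,\zeta')\in\mathbb C\times\mathbb R^{d-2}$, so that $K$ is the centered ball of radius 2. Let $K'$ be a slightly larger concentric closed ball that still misses the solution. Put

$$
V=\big((1-|\zeta|^2+i)\zeta,\ -\zeta'\big),\qquad W_1=|\zeta|^2+|\zeta'|^2,\qquad W_2=(|\zeta|-1)^2+|\zeta'|^2 .
$$

Direct computation gives $V\cdot\nabla W_1\le-6$ where $W_1\ge4$. In the tube $W_2\le\frac14$, it gives $V\cdot\nabla W_2\le-\frac32W_2$ and $V\cdot\nabla\arg\zeta=1$.

Consider iterates that, while in $K'$, satisfy

$$
\theta_{n+1}=\theta_n+t_n\big(V(\theta_n)+e_n\big)+j_n,\qquad t_n>0,\quad\sum_n t_n=\infty. \tag{24}
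$$

Suppose that $\sup t_n$, $\sup|e_n|$ and $\sum|j_n|$ are below a small threshold that depends only on $K$ and $K'$. In the shell $K'\setminus K$, the function $W_1$ can then increase only through the terms $j_n$. The same holds for $W_2$ in the shell $\frac1{16}\le W_2\le\frac14$. So neither shell can be crossed outward.

Hence iterates that start in $K$ stay in $K'$. Those that start with $W_2<\frac1{16}$ stay in the tube, where each step increases $\arg\zeta$ by at least $t_n/2-C|j_n|$. They therefore wind infinitely often. The same inequalities apply to the flow in Eq. 2 when Eq. 3 holds on $K'$ with small $\varepsilon$.

**The discriminator.** Apply Eq. 20 on $K'$ with an accuracy well below both the threshold and $\varepsilon$. By Lemma A.1, twice that accuracy holds when $J$ is maximized over a large enough space $\mathcal D_n\subset C_c^\infty$. Let $\varphi^0$ be a basis of this space. By density, we may take $n$ so large that the matrix $\mathbb E_p[\partial_j\varphi^0_i]$ has full column rank $d$. Set $\varphi=\omega\varphi^0$, with $\omega$ chosen below.

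**Local convergence.** At $(0,0)$ the fake density equals $p$ and $D=0$, which is Assumption I of [1]. Assumption II holds for our $f$. Both equilibrium manifolds are single points, the Gram matrix of the $\nabla\varphi_i$ under $p$ is positive definite, and $\theta\mapsto\mathbb E_{p_\theta}\varphi$ has injective derivative at $0$. This is Assumption III.

For every $s$, the Jacobian at $(0,0)$ has the form $\left(\begin{smallmatrix}0&-B^\top\\B&-Q\end{smallmatrix}\right)$, with $Q$ symmetric positive definite and $B$ of full column rank [1, Lemmas C.2.3 and C.2.5]. All eigenvalues of such a matrix have negative real part [3, Theorem A.7]. This proves claim 1.

**Tracking.** Let $c=\gamma\omega\psi$, so that $u=c\cdot\varphi^0$. Write $F(\theta,c)=\mathbb E[f'(\tau[u])\nabla u(y)]$. With learning rate $h$, simultaneous gradient descent reads

$$
\theta_{n+1}=\theta_n-h\tau F(\theta_n,c_n),\qquad c_{n+1}=c_n+h\gamma\omega^2\,\nabla_cJ(\theta_n,c_n).
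$$

The following hold with constants independent of $\omega$, uniformly for $\theta\in K'$, $s\in[\varepsilon,1-\varepsilon]$ and $\tau\le1/\gamma_0$:

- The function $J$ is strongly concave in $c$ with bounded Hessian, since $\mu\ge\varepsilon p$ and the features lie in $C_c^\infty$.
- Its maximizer $c^*(\theta)$ is bounded and Lipschitz, by the implicit function theorem.
- We have $|F(\theta,c)-F(\theta,c^*(\theta))|\le C|c-c^*(\theta)|$, since $f'$ and $f''$ are bounded.

Let $r_n=|c_n-c^*(\theta_n)|$. For small $h\gamma\omega^2$, as long as the iterates stay in $K'$,

$$
r_{n+1}\le(1-h\gamma\omega^2/C)\,r_n+Ch\tau(1+r_n).
$$

When $\gamma_0\omega$ is large, $r_0\le2\gamma\omega$, and this recursion gives

$$
r_n\le2\gamma\omega\Big(1-\frac{h\gamma\omega^2}{2C}\Big)^n+\frac{C'}{(\gamma\omega)^2}.
$$

The generator step therefore has the form of Eq. 24 with $t_n=h\tau/\lambda_0$. The second term in the bound on $r_n$ adds $O((\gamma\omega)^{-2})$ to $e_n$. The first term contributes $j_n$, with $\sum|j_n|=O(1/(\gamma\omega))$.

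Fix $\omega$ large, and then take $h$ small. The bound on $r_n$ uses only $\theta_0,\dots,\theta_n$, so by induction the iterates never leave $K'$. Claims 2 and 3 follow. ∎

## E The Non-Saturating Loss

Implementations often let the generator minimize $-\mathbb Ef(-[D])$. Since $f'(-t)=1-f'(t)$, this replaces $F$ by

$$
F^{\rm ns}=\int(1-\alpha)\,q\,\nabla u .
$$

All three theorems remain true. Lemma A.1 and Appendix D apply with $1-f'$ as the generator's weight. In the last display of Lemma C.1, only the sign of $g$ changes.

In Lemma B.1, Eq. 18 and Step 4 give $\int q\nabla u=N+o(M)$. Hence

$$
-sF^{\rm ns}=M(1-M)\,Y+o(M).
$$

By Eq. 17, $\Delta>0$ for small $\delta$. So $[u]\ge0$ with probability at least $\frac1{16}$, which gives $1-M\ge\frac1{32}$. It remains only to replace $M^2$ by $M(1-M)$ in the definition of $\lambda_0$. ∎
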